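\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\begin{document}

\noindent AN ELEMENTARY PROOF OF THE UNIFORM LIMIT LAWS\\
IN THE ADDITIVE REGRESSION MODEL

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

We give a short, self-contained proof of Debbarh's uniform laws of the logarithm for marginal integration estimators. Both the upper and the lower bound come from one Taylor expansion of a moment generating function, and no empirical process theory is needed. We also correct the limiting constant and isolate the bias of the density estimator, which the original statement overlooks.

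\section{Introduction}

Consider the regression function $m(\x)=E(Y\mid\X=\x)$ of a real response $Y$ on a covariate $\X=(X_1,\dots,X_d)$, $d\ge2$. Nonparametric rates for $m$ deteriorate as $d$ grows, but univariate rates are recovered in the additive model
\begin{equation}\label{add}
m(\x)=\mu+\sum_{l=1}^d m_l(x_l)
\end{equation}
of Stone \cite{Stone}. One way to estimate its components is marginal integration \cite{LN,Newey,TA}. For this method, Debbarh \cite{D} gave the exact rate of uniform convergence in probability, in analogy with the law of the logarithm for kernel density estimators \cite{Stute,GG}. Debbarh and Viallon \cite{DV} treated censored data and almost sure convergence. For smooth backfitting, Kim and Choi \cite{KC} recently obtained Gumbel limits by Gaussian approximation.

The proofs in \cite{D,DV} follow Einmahl and Mason \cite{EM} and Deheuvels and Mason \cite{DM}. The upper bound combines Bernstein's inequality, entropy bounds for VC classes, a moment bound for symmetrized empirical processes and Talagrand's inequality. The lower bound of \cite{D} quotes Proposition 2 of \cite{EM}, which rests on Poissonization and a lower bound for moderate deviations.

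In this paper all these tools are replaced by the expansion (\ref{mgf}) below and the inequalities of Markov and Chebyshev. For the upper bound, we observe that the condition imposed to remove the bias makes $n$ at most a power of the inverse bandwidth. A union bound therefore reaches a grid finer than the smallest gap in the sample, and below that scale the total variation of the kernel bounds the oscillation. For the lower bound, exponential moments over disjoint windows factorize up to $1+o(1)$, which is enough for a second moment argument on the original sample.

The devices themselves are known. Our coarse grid and disjoint windows are those of \cite{EM,D}. Union bounds over grids of polynomial size are customary when the constant is not sought; see \cite{Hansen}. Truncated second moments of exponential weights are familiar from the random energy model \cite{Bovier}, minimax testing \cite{Ingster} and multiplicative chaos \cite{Ber}. Our point is that together they give the exact constant here. We do not reprove the more general results of \cite{EM}, which allow slowly decreasing bandwidths and classes of responses.

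\section{Main results}

We keep the labels of \cite{D}. Let $(\X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\X,Y)$. Write $f$ and $f_l$ for the densities of $\X$ and $X_l$. Let $I=\prod I_l$ and $J=\prod J_l$ be nondegenerate compact boxes, with $I$ in the interior of $J$. The assumptions on the distribution are as follows.

\begin{itemize}
\item[(F.1)] The densities $f$ and $f_l$ are bounded. They are continuous and positive on $J$ and $J_l$, respectively.
\item[(F.2)] $m$ is of class $C^k$ on $J$, with $k\ge1$.
\item[(F.3)] $f$ is of class $C^{k'}$ on $J$, with $k'>kd$.
\item[(M.1)] $Y\ind_{\{\X\in J\}}$ is a bounded variable.
\end{itemize}
The conditions on the bandwidths $h_{l,n}$, $\ell_n$, $h_n$ are easiest to read in terms of
\[
r_n=\sqrt{\frac{2|\log h_{1,n}|}{nh_{1,n}}},\qquad
\rho_n=\sqrt{\frac{2\log n}{n\ell_n^d}}.
\]
\begin{itemize}
\item[(H.1)] $\ell_n$ and all the $h_{l,n}$ tend to $0$.
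\item[(H.2)] $nh_{1,n}/\log n\to\infty$.
\item[(H.3)] $\rho_n=o(r_n)$, and $\prod_l h_{l,n}^{k_l}=o(r_n)$ for all integers $k_l\ge0$ with sum $k$.
\item[(H.4)] $h_n\sim n^{-2k/(2k+1)}$ and $h_n=o(r_n)$.
\end{itemize}
Kernels are bounded and have integral one. A kernel has order $k$ if its moments of degrees $1,\dots,k-1$ vanish. Let $L$ be a compactly supported kernel of order $k'$ on $\R^d$. Let $K_1,\dots,K_d$ be continuous kernels on $\R$, and put $\mathbb K(\bt)=\prod_lK_l(t_l)$.
\begin{itemize}
\item[(K.1)] $\mathbb K$ has order $k$.
\item[(K.2)] Each $K_l$ has compact support.
\item[(K.3)] $\mathbb K$ is a finite linear combination of bounded functions $\Psi\ge0$ whose subgraphs are finite Boolean combinations of sets $\{(\bt,u):p(\bt,u)\ge\varphi(u)\}$, with $p$ a polynomial and $\varphi$ arbitrary.
\end{itemize}
We use (K.3) only to know that each $K_l$ has bounded variation (Fact 1 in the Appendix). Finally, let $q_1,\dots,q_d$ be probability densities, $q(\x)=\prod_jq_j(x_j)$ and $q_{-l}(\x_{-l})=\prod_{j\ne l}q_j(x_j)$, where $\x_{-l}$ is $\x$ without its $l$-th coordinate.
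\begin{itemize}
\item[(Q.1)] Each $q_{-l}$ is a bounded continuous function.
\item[(Q.2)] Each $q_l$ is of class $C^k$ on $\R$ and is supported in $I_l$.
\end{itemize}

The estimators of $f$ and $m$ are
\[
\widehat f_n(\x)=\frac1{n\ell_n^d}\sum_{i=1}^nL\Big(\frac{\x-\X_i}{\ell_n}\Big),\qquad
\widehat m_n(\x)=\frac1n\sum_{i=1}^n\frac{Y_i}{\widehat f_n(\X_i)}\prod_{l=1}^d\frac1{h_{l,n}}K_l\Big(\frac{x_l-X_{i,l}}{h_{l,n}}\Big),
\]
where terms with a zero denominator are omitted. Define the marginal integration operator
\[
\Pi_lg(x_l)=\int g(\x)q_{-l}(\x_{-l})\,d\x_{-l}-\int gq .
\]
The $l$-th component is $\eta_l=\Pi_lm$, and its estimator is $\widehat\eta_l=\Pi_l\widehat m_n$. Under (\ref{add}) we have $m(\x)=\sum_l\eta_l(x_l)+\int mq$, which is estimated by
\[
\widehat m_{add}(\x)=\sum_{l=1}^d\widehat\eta_l(x_l)+\mu_n,\qquad
\mu_n=\int\widehat m_nq\quad\text{or}\quad\mu_n=\int\widetilde m_nq .
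\]
Here $\widetilde m_n$ is $\widehat m_n$ with the product replaced by $h_n^{-d}K((\x-\X_i)/h_n)$, for a compactly supported kernel $K$. Both choices of $\mu_n$ occur in \cite{D}, the second in the definition and the first in the proof, and we cover both.

With $H(\bu)=E(Y^2\mid\X=\bu)$, set
\begin{equation}\label{sigma}
\phi_l(u_l)=\int\frac{H(\bu)}{f(\bu_{-l}\mid u_l)}\,q_{-l}^2(\bu_{-l})\,d\bu_{-l},\qquad
\sigma_l=\sup_{I_l}\Big(\frac{\phi_l}{f_l}\int K_l^2\Big)^{1/2}.
\end{equation}
As in \cite{D}, $\phi_l$ is assumed continuous on $I_l$ for each component considered.

It remains to describe the effect of the bias of $\widehat f_n$. Fix a compact box $I'$ with $I\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}J$. Put $\bar f_n=E\widehat f_n$ and $\Delta_n=\sup_{I'}|\bar f_n-f|$. Taylor's formula gives $\Delta_n=O(\ell_n^{k'})$, so $\bar f_n$ is bounded away from zero on $I'$ for large $n$. Let
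\[
S_ng(\x)=\int\mathbb K(\bt)\,g(x_1-h_{1,n}t_1,\dots,x_d-h_{d,n}t_d)\,d\bt,\qquad
\beta_n=\Pi_1S_n\big(mf/\bar f_n-m\big).
\]
The function $\beta_n$ is deterministic and $\sup_{I_1}|\beta_n|=O(\Delta_n)$. It is thus negligible under the condition
\begin{itemize}
\item[(H.5)] $\Delta_n=o(r_n)$.
\end{itemize}

\begin{theorem}\label{th1}
Assume (F.1)--(F.3), (H.1)--(H.3), (K.1)--(K.3), (Q.1)--(Q.2) and (M.1). Then
\begin{equation}\label{centred}
r_n^{-1}\sup_{x\in I_1}\pm\{\widehat\eta_1(x)-\eta_1(x)-\beta_n(x)\}\toP\sigma_1 .
\end{equation}
In particular, under (H.5),
\begin{equation}\label{main}
\sqrt{\frac{nh_{1,n}}{2|\log h_{1,n}|}}\ \sup_{x\in I_1}\pm\{\widehat\eta_1(x)-\eta_1(x)\}\toP\sigma_1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{th2}
Assume in addition (\ref{add}), (H.4), (H.5), and $h_{l,n}=h_{1,n}$ for all $l$. Then
\[
r_n^{-1}\sup_{\x\in I}\pm\{\widehat m_{add}(\x)-m(\x)\}\toP\sum_{l=1}^d\sigma_l .
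\]
\end{theorem}

\noindent{\bf Remark 1.} Statement (\ref{main}) and Theorem \ref{th2} are the two theorems of \cite{D}, with two necessary corrections.

First, the definition of $\phi$ in \cite{D} has $q_{-1}$ where (\ref{sigma}) has $q_{-1}^2$. The variance computation in \cite{D} also produces the square.

Second, (H.5) is used in \cite{D} without being listed. The proof there relies on the uniform rate $\widehat f_n-f=O(\rho_n)$. Since $\widehat f_n(\x)$ has standard deviation $o(\rho_n)$ uniformly in $\x$, this rate near $I$ forces $\Delta_n=O(\rho_n)=o(r_n)$. Without (H.5), both conclusions can fail (Fact 2 in the Appendix), and (\ref{centred}) says what is true under the listed hypotheses alone. Condition (H.5) holds whenever $\ell_n^{k'}=o(r_n)$. In particular, it follows from (H.3) for the usual choice $\ell_n\asymp(\log n/n)^{1/(2k'+d)}$.

\medskip
\noindent{\bf Remark 2.} We have also fixed some conventions left implicit in \cite{D}. Positivity and smoothness are required only on $J$. Condition (H.3) covers all multi-indices, as in the bias bound of \cite{D} and explicitly in \cite{DV}. The functions $\Psi$ in (K.3) are bounded, as in the example given in \cite{D}; in \cite{DV}, bounded variation of the $K_l$ is assumed directly. The kernel $K$, which enters only the second choice of $\mu_n$, has compact support because $Y$ and $1/f$ are not controlled outside $J$.

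\section{Application}
\subsection{Confidence bands}

Suppose that (\ref{main}) holds with $\sigma_1>0$, and let $\sigma_{1,n}$ be a consistent estimator of $\sigma_1$. Then
\[
\PP\big\{|\widehat\eta_1(x)-\eta_1(x)|\le c\,r_n\sigma_{1,n}\ \text{for all }x\in I_1\big\}\longrightarrow
\begin{cases}1&\text{if }c>1,\\0&\text{if }c<1.\end{cases}
\]
Thus $\widehat\eta_1\pm r_n\sigma_{1,n}$ is an asymptotic 100\% band in the sense of \cite{DM,D}. Theorem \ref{th2} gives in the same way the band $\widehat m_{add}\pm r_n\sum_l\sigma_{l,n}$ for $m$ on $I$.

\section{Proofs}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Let $h\to0$ and $\Lambda\to\infty$ be positive sequences such that $r=\sqrt{2\Lambda/(nh)}\to0$. For $g=g(\X,Y)$, write $g_i=g(\X_i,Y_i)$ and
\[
T(g)=\frac1{nhr}\sum_{i=1}^n(g_i-Eg),\qquad v(g)=\frac{Eg^2}{h}.
\]
Call a family of such variables, possibly depending on $n$, \emph{local} if $|g|\le C$ and $\PP(g\ne0)\le Ch$ for all its members. The following estimates are uniform over any local family. Expanding the exponential,
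\begin{equation}\label{a}
a(g):=Ee^{rg}-1=rEg+\tfrac12r^2h\,v(g)+O(r^3h)=O(rh).
\end{equation}
Since $nhr^2=2\Lambda$, we have $2\Lambda T(g)=r\sum_i(g_i-Eg)$, and hence
\[
\log Ee^{2\Lambda T(g)}=n\{\log(1+a(g))-rEg\}=\Lambda\{v(g)+O(r+h)\}.
\]
Applied to $sg$, for a fixed real $s$, this reads
\begin{equation}\label{mgf}
Ee^{2s\Lambda T(g)}=e^{\Lambda(s^2v(g)+o(1))}.
\end{equation}
For fixed $t,b>0$, Markov's inequality with $s=\pm t/b$ then gives
\begin{equation}\label{tail}
\PP\{|T(g)|>t\}\le2e^{-\Lambda(t^2/b+o(1))}\qquad\text{whenever }v(g)\le b.
\end{equation}

Except in one application of (\ref{tail}), we take $h=h_{1,n}$ and $\Lambda=|\log h|$, so that $r=r_n$. By (H.2), $\Lambda\le\log n$ and $r\to0$. Condition (H.3) with $k_1=k$ gives $nh^{2k+1}\le\Lambda\le1/h$, so
\begin{equation}\label{poly}
n\le h^{-\gamma},\qquad\gamma=2k+2 .
\end{equation}

\begin{lemma}\label{lem}
Let $\kappa$ be continuous, compactly supported and of bounded variation on $\R$. Let $Z_n=Z_n(\X,Y)$ satisfy $|Z_n|\le C$, and suppose that $w_n(u)=E(Z_n^2\mid X_1=u)f_1(u)$ converges uniformly on $I_1$ to a continuous function $w$. Put $g^x=Z_n\,\kappa((x-X_1)/h)$. Then
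\[
\sup_{x\in I_1}\pm T(g^x)\toP\sigma:=\Big(\max_{I_1}w\int\kappa^2\Big)^{1/2}.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem}}

Let $\kappa$ vanish outside $[-\lambda,\lambda]$ and have total variation $V$. Call $[x-\lambda h,x+\lambda h]$ the window of $x$. Since $f_1$ is bounded, the $g^x$ and their differences form a local family. Uniformly over the $x$ whose window lies in $I_1$,
\begin{equation}\label{var}
v(g^x)=\int\kappa^2(t)\,w_n(x-ht)\,dt=w(x)\int\kappa^2+o(1).
\end{equation}
Integrating $|\kappa(t+u)-\kappa(t)|\le\int_t^{t+u}|d\kappa|$ in $t$ gives $\int|\kappa(t+u)-\kappa(t)|\,dt\le Vu$ for $u\ge0$. Therefore
\begin{equation}\label{L1}
E|g^x-g^y|\le C|x-y| .
\end{equation}

\subsubsection{Upper bound part}

Fix $\epsilon>0$. Take in $I_1$ a fine grid of step $n^{-3}$ and a coarse grid of step $\delta h$, where the constant $\delta$ is chosen in Part 2. For $x\in I_1$, let $y$ be a nearest fine point, and let $z=z(y)$ be a coarse point nearest to $y$. We bound the three terms of
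\[
T(g^x)=T(g^z)+T(g^y-g^z)+T(g^x-g^y).
\]

\noindent{\bf Part 1.} There are $O(1/h)$ coarse points. If the window of $z$ lies in $I_1$, then $v(g^z)\le(\sigma+\epsilon)^2$ by (\ref{var}), so $\PP\{|T(g^z)|>\sigma+2\epsilon\}=o(h)$ by (\ref{tail}). Only $O(1)$ coarse points remain, and for these $ET(g^z)^2\le v(g^z)/(2\Lambda)\to0$. Hence $\max_z|T(g^z)|\le\sigma+2\epsilon$ with probability tending to one.

\medskip
\noindent{\bf Part 2.} By (\ref{L1}) and boundedness, $v(g^y-g^z)\le C_0\delta$, with $C_0$ independent of $\delta$. By (\ref{poly}), there are $O(h^{-3\gamma})$ fine points. Choose $\delta$ so that $\epsilon^2/(C_0\delta)>3\gamma$. Then (\ref{tail}) and a union bound give $\max_y|T(g^y-g^{z(y)})|\le\epsilon$ with probability tending to one.

\medskip
\noindent{\bf Part 3.} Since $f_1$ is bounded, the probability that two of $X_{1,1},\dots,X_{n,1}$ lie within $n^{-3}$ of each other is $O(n^2\cdot n^{-3})$. Outside this event, whenever $|x-y|\le n^{-3}$, the $n$ intervals with endpoints $(x-X_{i,1})/h$ and $(y-X_{i,1})/h$ are disjoint. The definition of total variation then gives $\sum_i|g_i^x-g_i^y|\le CV$. With (\ref{L1}), we get for all $x$ at once
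\[
|T(g^x-g^y)|\le\frac{CV+Cn^{-2}}{nhr}\longrightarrow0,
\]
because $nhr=2\Lambda/r\to\infty$.

\medskip
Together, the three parts give $\PP\{\sup_{I_1}|T(g^x)|>\sigma+4\epsilon\}\to0$.

\subsubsection{Lower bound part}

We may assume $\sigma>0$. It suffices to treat the sign $+$, since $Z_n$ can be replaced by $-Z_n$. Fix $0<\epsilon<1/2$ and put $s=1-\epsilon$. By (\ref{var}) and the continuity of $w$, a fixed small subinterval of $I_1$ contains $N\ge1/(Ch)$ points $x_j$ with disjoint windows and $v(g^{x_j})\ge s^2\sigma^2$. The variables $\zeta_j=g^{x_j}/\sqrt{v(g^{x_j})}$ form a local family with $v(\zeta_j)=1$. Set
\[
T_j=T(\zeta_j),\qquad W_j=\frac{e^{2s\Lambda T_j}}{Ee^{2s\Lambda T_j}},\qquad
U_j=W_j\,\ind_{\{|T_j-s|\le\epsilon\}},\qquad U=\frac1N\sum_{j=1}^NU_j .
\]
We show that $U\to1$ in $L^2$. All estimates are uniform in the indices.

First, by (\ref{mgf}), for either sign,
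\begin{align*}
E\big[W_j\ind_{\{\pm(T_j-s)>\epsilon\}}\big]
&\le E\big[W_j\,e^{2\epsilon\Lambda(\pm(T_j-s)-\epsilon)}\big]\\
&=e^{\Lambda((s\pm\epsilon)^2-s^2\mp2\epsilon s-2\epsilon^2+o(1))}=h^{\epsilon^2+o(1)} .
\end{align*}
Since $EW_j=1$, it follows that $EU\to1$.

Next, $T_j\le1$ wherever $U_j\ne0$. So (\ref{mgf}) gives $U_j\le e^{\Lambda(2s-s^2+o(1))}=h^{-1+\epsilon^2+o(1)}$. As $EU_j\le1$, we obtain $EU_j^2=o(N)$.

Finally, let $j\ne j'$. The windows are disjoint, so $\zeta_j\zeta_{j'}=0$ and $e^{rs(\zeta_j+\zeta_{j'})}=e^{rs\zeta_j}+e^{rs\zeta_{j'}}-1$. With $a_j=a(s\zeta_j)=O(rh)$ from (\ref{a}),
\[
EU_jU_{j'}\le EW_jW_{j'}=\Big(\frac{1+a_j+a_{j'}}{(1+a_j)(1+a_{j'})}\Big)^n=\big(1+O(r^2h^2)\big)^n=1+o(1),
\]
because $nr^2h^2=2h|\log h|\to0$.

Thus $EU^2\le1+o(1)$ and $E(U-1)^2\to0$. With probability tending to one, $U>0$, so some $T_j$ is at least $1-2\epsilon$, and
\[
\sup_{x\in I_1}T(g^x)\ge(1-2\epsilon)(1-\epsilon)\sigma .
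\]
Since $\epsilon$ is arbitrary, the lemma follows. $\square$

\subsection{Proof of Theorem \ref{th1}}

Put $q_{l,n}(u)=\int K_l(t)q_l(u+h_{l,n}t)\,dt$ and $Q_n(\bu_{-1})=\prod_{l\ge2}q_{l,n}(u_l)$. These functions are uniformly bounded, and $Q_n\to q_{-1}$ uniformly. Integrating $\widehat m_n$ against $q_{-1}$ gives
\[
\widehat\eta_1=\widehat A-\int\widehat Aq_1,\qquad
\widehat A(x)=\frac1{nh}\sum_{i=1}^n\frac{Y_i\,Q_n(\X_{i,-1})}{\widehat f_n(\X_i)}K_1\Big(\frac{x-X_{i,1}}h\Big).
\]
For $x\in I_1$, only observations with $\X_i\in I'$ contribute. Define $\bar m_n$, $\bar A$ and $\bar\eta_1$ by replacing $\widehat f_n$ with $\bar f_n$. We treat in turn the three terms of
\[
\widehat\eta_1-\eta_1-\beta_n=(\widehat\eta_1-\bar\eta_1)+(E\bar\eta_1-\eta_1-\beta_n)+(\bar\eta_1-E\bar\eta_1).
\]

\noindent\emph{The first term.} We need $\widehat f_n$ only at the sample points. Apply (\ref{tail}) to $g=L((\x-\X)/\ell_n)$, with $(\ell_n^d,\log n,\rho_n)$ in place of $(h,\Lambda,r)$. For a large constant $t$, this gives
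\[
\sup_{\x}\PP\{|\widehat f_n(\x)-\bar f_n(\x)|>t\rho_n\}\le n^{-2}.
\]
Replacing the $i$-th observation by an independent copy makes the function $\widehat f_n$ independent of $\X_i$, and changes it uniformly by $O(1/(n\ell_n^d))=o(\rho_n)$. Conditioning on $\X_i$ and taking a union bound over $i$, we obtain
\begin{equation}\label{Dn}
D_n:=\max_{i\le n}|\widehat f_n(\X_i)-\bar f_n(\X_i)|=O_P(\rho_n)=o_P(r_n).
\end{equation}
So, with probability tending to one, the denominators in $\widehat A$ and $\bar A$ are bounded away from zero, and
\[
|\widehat A(x)-\bar A(x)|\le CD_n\cdot\frac1{nh}\sum_{i=1}^n\Big|K_1\Big(\frac{x-X_{i,1}}h\Big)\Big|,\qquad x\in I_1 .
\]
The last factor has bounded mean. By Lemma \ref{lem} with $Z_n=1$ and $\kappa=|K_1|$, it is uniformly within $O_P(r_n)$ of that mean. Hence $\sup_{I_1}|\widehat\eta_1-\bar\eta_1|=o_P(r_n)$.

\medskip
\noindent\emph{The second term.} On $I$ we have $E\bar m_n=S_n(mf/\bar f_n)$, so this term equals $\Pi_1(S_nm-m)$. It is uniformly $o(r_n)$, since Taylor's formula, (K.1) and (H.3) give
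\begin{equation}\label{bias}
\sup_I|S_nm-m|\le C\sum_{k_1+\dots+k_d=k}\ \prod_{l=1}^dh_{l,n}^{k_l}=o(r_n).
\end{equation}

\noindent\emph{The third term.} Take $\kappa=K_1$ and $Z_n=YQ_n(\X_{-1})\ind_{\{\X\in I'\}}/\bar f_n(\X)$, which is bounded by (M.1). Then $\bar A(x)-E\bar A(x)=r_nT(g^x)$. Uniformly in $u_1\in I_1$,
\[
w_n(u_1)=\int\frac{H(\bu)Q_n^2(\bu_{-1})f(\bu)}{\bar f_n^2(\bu)}\,d\bu_{-1}
\longrightarrow\int\frac{H(\bu)q_{-1}^2(\bu_{-1})}{f(\bu)}\,d\bu_{-1}=\frac{\phi_1(u_1)}{f_1(u_1)} .
\]
Lemma \ref{lem} therefore gives $r_n^{-1}\sup_{I_1}\pm(\bar A-E\bar A)\toP\sigma_1$. The constant $\int\bar Aq_1$ is the average of $n$ independent copies of the bounded variable $Z_nq_{1,n}(X_1)$. It differs from its mean by $O_P(n^{-1/2})=o_P(r_n)$.

This proves (\ref{centred}). Statement (\ref{main}) follows because $\sup_{I_1}|\beta_n|=O(\Delta_n)$. $\square$

\subsection{Proof of Theorem \ref{th2}}

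Since $I$ is a product,
\[
\sup_I\pm(\widehat m_{add}-m)=\sum_{l=1}^d\sup_{I_l}\pm(\widehat\eta_l-\eta_l)\pm\Big(\mu_n-\int mq\Big).
\]
Theorem \ref{th1} applies to each coordinate, so it suffices to show that the last term is $o_P(r_n)$. We have $\mu_n=n^{-1}\sum_iY_iR_n(\X_i)/\widehat f_n(\X_i)$, where $R_n(\bu)$ is $\prod_lq_{l,n}(u_l)$ for the first choice of $\mu_n$, and $\int K(\bt)q(\bu+h_n\bt)\,d\bt$ for the second. In both cases $R_n$ is uniformly bounded and supported in $I'$. Replace $\widehat f_n$ by $\bar f_n$, then the average by its mean, and then $f/\bar f_n$ by $1$. By (\ref{Dn}), Chebyshev's inequality and (H.5),
\[
\mu_n=\int mR_n+O_P(\rho_n+n^{-1/2}+\Delta_n)=\int mR_n+o_P(r_n).
\]
For the first choice, $\int mR_n-\int mq=\int(S_nm-m)q=o(r_n)$ by (\ref{bias}). For the second, this difference is
\[
\iint K(\bt)\{m(\x-h_n\bt)-m(\x)\}q(\x)\,d\bt\,d\x=O(h_n)=o(r_n),
\]
by (F.2) and (H.4). $\square$

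\section{Appendix}

\noindent{\bf Fact 1.} \emph{Under (K.3), each $K_l$ has bounded variation.}

\smallskip
\noindent\emph{Proof.} Choose a line parallel to the $l$-th axis on which $\prod_{j\ne l}K_j\ne0$. On this line $\mathbb K$ is a nonzero multiple of $K_l$, so it suffices to treat the restriction $\psi$ of one function $\Psi$. For each $u$, the set $\{\psi\ge u\}$ is defined by a fixed number of polynomial inequalities of bounded degree in one variable. It thus has at most $M$ boundary points, with $M$ independent of $u$, and its indicator has variation at most $2M$. Since $\psi=\int_0^{\sup\psi}\ind_{\{\psi\ge u\}}\,du$, the variation of $\psi$ is at most $2M\sup\psi$. $\square$

\medskip
The next fact justifies Remark 1 and is not used in the proofs above.

\medskip
\noindent{\bf Fact 2.} \emph{Condition (H.5) cannot be deleted from (\ref{main}) or from Theorem \ref{th2}.}

\smallskip
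\noindent\emph{Proof.} Take $d=2$, $k=1$, $k'=4$, $I=[0,1]^2$, $J=[-1,2]^2$ and $Y=1$. Let $f$ be a smooth compactly supported density equal to $c(1+x_1^4)$ on $J$, with $c>0$. Take Epanechnikov kernels $K_l$, any $q_l$ satisfying (Q.2), and $L$ of order $4$ with $\theta=\int t_1^4L(\bt)\,d\bt\ne0$. Put $h_{l,n}=n^{-1/2}$, $h_n=n^{-2/3}$ and $\ell_n=1/\log n$. Then $r_n=n^{-1/4}\sqrt{\log n}$, and all hypotheses other than (H.5) hold.

On $I'$ we have $\bar f_n=f+c\theta\ell_n^4$, so $f/\bar f_n-1=-\theta\ell_n^4/(1+x_1^4)+O(\ell_n^8)$. Hence $\beta_n(1)-\beta_n(0)\sim\theta\ell_n^4/2$, while $\ell_n^4/r_n\to\infty$. By (\ref{centred}), the increment of $(\widehat\eta_1-\eta_1)/r_n$ between $0$ and $1$ tends to infinity in absolute value, in probability. This is also the increment of $(\widehat m_{add}-m)/r_n$ between $(0,0)$ and $(1,0)$. Both conclusions therefore fail. $\square$

\end{document}
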